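\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\SS{\mathbb{S}}
\def\BB{\mathbb{B}}
\def\cH{\mathcal{H}}
\def\cW{\mathcal{W}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\cC{\mathcal{C}}
\def\cJ{\mathcal{J}}
\def\uh{\underline{h}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Conditioning of Shallow ReLU$^k$ Networks\\ on Spheres with Arbitrary Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the condition number of the \emph{mass} and \emph{stiffness} matrices of a shallow ReLU$^k$ network on $\SS^d$ for \emph{every} choice of the $n$ inner parameters. With constants depending only on $d$ and $k$, the largest eigenvalue is of order $n$, and the smallest is of the order of the least squared distance from a neuron to the span of the others. The earlier matching bounds required antipodally quasi-uniform parameters. We also obtain the order of every eigenvalue from a packing formula, under a reverse doubling condition that admits graded and lower-dimensional parameter sets, and we characterize the configurations whose condition number has the optimal order.
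\end{abstract}

\section{Introduction}

Shallow neural networks serve as trial spaces in regression and in the numerical solution of differential equations. For the activation $\sigma_k(t)=\max(0,t)^k$, with $\sigma_0$ the Heaviside function, the inner parameters need not be trained. Liu, Mao and Xu \cite{LMX0} showed that, for well distributed $\theta_1,\dots,\theta_n\in\SS^d$, the linear space
\[
L_n^k=\mathrm{span}\{\sigma_k(\theta_i\cdot x)\}_{i=1}^n
\]
already approximates Sobolev functions at the optimal rate. Computing in $L_n^k$ means solving a linear system, whose sensitivity is measured by the condition number $\kappa=\lambda_1/\lambda_n$. Here $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of the matrix.

On the sphere, the matrices in question are
\begin{equation}\label{eq:K}
K_s=\Big(\int_{\SS^d}\phi_{\theta_i}(\omega)\cdot\phi_{\theta_l}(\omega)\,d\omega\Big)_{i,l=1}^n,\qquad
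\phi_\theta(\omega)=\nabla_\omega^s\sigma_k(\theta\cdot\omega)=\frac{k!}{(k-s)!}\,\sigma_{k-s}(\theta\cdot\omega)\,\theta^{\otimes s},
\end{equation}
for integers $0\le s\le k$. The \emph{mass matrix} is $M=K_0$, and the others are the \emph{stiffness matrices}. Throughout we write
\[
m=k-s,\qquad \nu=m+\tfrac12 .
\]
In terms of the mesh size $h$ and the antipodal separation $\uh$ of the parameters, the main theorem of Liu, Mao and Xu \cite{LMX} states that
\begin{equation}\label{eq:old1}
h^{-d}\lesssim\lambda_1(K_s)\lesssim\uh^{-d},\qquad \uh^{2\nu}\lesssim\lambda_n(K_s)\lesssim h^{2\nu}.
\end{equation}
For antipodally quasi-uniform parameters, that is, for $h\simeq\uh$, they obtain
\begin{equation}\label{eq:old2}
\kappa(K_s)\simeq n^{1+2\nu/d},\qquad \lambda_j(K_s)\simeq n\,j^{-1-2\nu/d},\quad j=1,\dots,n.
\end{equation}
Later work developed Bernstein inequalities and inverse theorems in the same setting \cite{LMX2,LMSX}, and spectral bounds for localized neurons on bounded domains \cite{YLMX}. The latter are again sharp under antipodal quasi-uniformity. For graded or clustered parameters the two sides of \eqref{eq:old1} can be arbitrarily far apart, and the treatment of clustered or learned parameters is left open in \cite{LMX}.

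The same gap is present in kernel interpolation, where the standard lower bounds for $\lambda_n$ use the separation distance \cite{Sch,WI}. Let $\delta_i$ be the distance from the $i$-th basis function to the span of the others. Schaback's uncertainty relation \cite{Sch} gives $\lambda_n\le\min_i\delta_i^2$. For a general Gram matrix the converse loses a factor $n$. A converse without loss is a statement of the type ``uniformly minimal implies interpolating''. Such statements are classical for the Hardy space \cite{Car,ShSh}, and a related capacitary characterization for a first-order Sobolev space is given in \cite{Cha}. Clustered nodes have been analyzed for a fixed set shrinking to a point \cite{BU} and for Vandermonde matrices \cite{KN,DB}. Estimating eigenvalue counts through cubes adapted to a measure goes back to Birman and Solomyak \cite{BS} and to Fefferman and Phong (see \cite{Fef}); recent results for polyharmonic operators are in \cite{NR}.

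In this paper we remove every assumption on the parameters from the condition number estimate. We prove that
\begin{equation}\label{eq:new1}
\lambda_1(K_s)\simeq n,\qquad \lambda_n(K_s)\simeq\min_i\delta_i^2,\qquad \kappa(K_s)\simeq \frac{n}{\min_i\delta_i^2}
\end{equation}
for all configurations and all $0\le s\le k$. The difficulty lies in the case $s<k$, which includes the mass matrix for every $k\ge1$. There a Lagrange function of nearly minimal norm may have to extend over many other parameters. We show by a dimension count that such functions can nevertheless be chosen with supports of bounded overlap.

For the rest of the spectrum we introduce packing numbers $\beta_j$, defined by distances alone, and prove
\begin{equation}\label{eq:new2}
\lambda_j(K_s)\simeq\beta_j,\qquad j=1,\dots,n,
\end{equation}
under a reverse doubling condition. The index is the same on both sides, which an estimate of the counting function up to a constant factor does not provide. Our results contain \eqref{eq:old1} and \eqref{eq:old2}, and they give a necessary and sufficient condition for \eqref{eq:old2}.

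Section~\ref{sec:prelim} fixes the notation and collects the analytic tools. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:ex} evaluates them on configurations for which \eqref{eq:old1} is not sharp, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $d\ge1$ and $n\ge2$. The parameters $\theta_1,\dots,\theta_n\in\SS^d$ are arbitrary, and may coincide or be antipodal. All constants depend only on $d$ and $k$, except that a conclusion may inherit the constants of its hypotheses. We write $A_S$ for the principal submatrix of $A$ with index set $S$.

\subsection{Geometry of the parameters}

Let $D$ be the odd number among $d+1$ and $d+2$, and regard $\SS^d\subset\RR^{d+1}$ as a subset of $\RR^D$. On $\RR^D$ we use the pseudometric
\[
\varrho(x,y)=\min\{|x-y|,|x+y|\},\qquad \BB(x,t)=\{y:\varrho(x,y)\le t\},
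\]
while $B(x,t)$ is the closed Euclidean ball. Set
\[
h=\max_{\theta\in\SS^d}\min_i|\theta-\theta_i|,\qquad \uh=\min_{i\ne l}\varrho(\theta_i,\theta_l),\qquad N_i(t)=\#\{l:\varrho(\theta_i,\theta_l)\le t\}.
\]
The first two quantities are equivalent to their geodesic versions in \cite{LMX}. Comparing areas gives $h^{-d}\lesssim n\lesssim\uh^{-d}$, and also the following covering property.
\begin{itemize}
\item[(C)] For $L\ge1$, any $Y\subset\SS^d\cap\BB(x,Lt)$ is covered by $O(L^d)$ sets $\BB(y,t)$ with $y\in Y$.
\end{itemize}

\begin{definition}[Leave-one-out distances]
For $i\in S\subset\{1,\dots,n\}$, let $\delta_i(S)$ be the $\cL^2$ distance from $\phi_{\theta_i}$ to $\mathrm{span}\{\phi_{\theta_l}:l\in S,\ l\neq i\}$. Put
\[
\delta_i=\delta_i(\{1,\dots,n\}),\qquad e_j=\max_{|S|=j}\ \min_{i\in S}\delta_i(S)^2 .
\]
Let $\rho_{i,1}\le\dots\le\rho_{i,n-1}$ be the numbers $\min\{1,\varrho(\theta_i,\theta_l)\}$, $l\ne i$, and let $\rho_{i,p}=1$ for $p\ge n$. Put
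\[
\pi_i=(\rho_{i,1}\cdots\rho_{i,m})^2\,\rho_{i,m+1}.
\]
\end{definition}

Thus $\delta_i^2=\min\{a^\top K_sa:a_i=1\}$, and $\delta_i^{-2}=(K_s^{-1})_{ii}$ when $K_s$ is invertible.

\begin{definition}[Packing numbers]
A \emph{packing} of size $j$ consists of indices $i_1,\dots,i_j$ and radii $t_1,\dots,t_j\in(0,\frac14]$ with $\varrho(\theta_{i_p},\theta_{i_q})>2(t_p+t_q)$ for $p\ne q$. Its \emph{value} is
\[
\min_{1\le p\le j}t_p^{2\nu}N_{i_p}(t_p).
\]
We let $\beta_j$ be the supremum of the values of packings of size $j$, and $\beta_j=0$ if there are none.
\end{definition}

The sequence $\beta_j$ is nonincreasing. In a packing of size $n$ each ball contains one parameter, so $\beta_n\simeq\uh^{2\nu}$.

\begin{definition}[Spread parameters]
Let $\Gamma\ge2$. The parameters are \emph{$\Gamma$-spread} if
\[
N_i(\Gamma t)\ge2N_i(t)\qquad\text{whenever }0<t\le1/\Gamma\text{ and }N_i(t)\ge2 .
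\]
\end{definition}

This reverse doubling condition excludes isolated clusters. It does not require the parameters to cover the sphere, or to have comparable spacing in different regions.

\subsection{The native space of the Gram matrices}

The matrix $K_s$ samples the continuous kernel $\Psi(\theta,\eta)=\langle\phi_\theta,\phi_\eta\rangle_{\cL^2}$. In an orthonormal basis $\{Y_{\ell,\mu}\}$ of spherical harmonics,
\begin{equation}\label{eq:expansion}
\Psi(\theta,\eta)=\sum_{\ell\in E}\xi(\ell)\sum_\mu Y_{\ell,\mu}(\theta)Y_{\ell,\mu}(\eta),\qquad \xi(\ell)\simeq(1+\ell)^{-(d+2\nu)},
\end{equation}
where $E=\{0,\dots,k\}\cup\{k+1,k+3,\dots\}$. For $s=0$ this follows from \cite[Appendix D.2]{Bach}. For $s>0$, $\Psi$ is a constant times $(\theta\cdot\eta)^s$ times the mass kernel of $\sigma_m$, and each multiplication by $\theta\cdot\eta$ replaces a coefficient by a combination of its neighbors with weights $\simeq1$; see \cite[Lemmas 1 and 2]{LMX}.

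Let $\cH$ be the reproducing kernel Hilbert space of $\Psi$. Since $K_s$ is the Gram matrix of the evaluations at the $\theta_i$, the min--max principle gives:
\begin{itemize}
\item[(V1)] if $\sum_if(\theta_i)^2\ge T\|f\|_\cH^2$ on a subspace of $\cH$ of dimension $j\le n$, then $\lambda_j(K_s)\ge T$;
\item[(V2)] if $\sum_if(\theta_i)^2\le T\|f\|_\cH^2$ on a subspace of codimension at most $j$, then at most $j$ eigenvalues of $K_s$ exceed $T$.
\end{itemize}
By duality,
\begin{equation}\label{eq:dual}
\delta_i=\max\{f(\theta_i):\ \|f\|_\cH\le1,\ f(\theta_l)=0\text{ for all }l\ne i\}.
\end{equation}
We fix a maximizer $v_i$ for each $i$.

The choice of $D$ makes $R=\nu+D/2$ an integer, which lets us work with a local norm. Let $\cW=H^R(\RR^D)$, with $\|F\|_\cW^2=\sum_{|\gamma|\le R}\|\partial^\gamma F\|_{\cL^2}^2$, and let
\[
\cW_*=\{F\in\cW:F(-x)=(-1)^{k+1}F(x)\},\qquad \Pi f(x)=\tfrac12\big(f(x)+(-1)^kf(-x)\big).
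\]

\begin{lemma}\label{lem:native}
If $F\in\cW_*$, then $F|_{\SS^d}\in\cH$ and $\|F|_{\SS^d}\|_\cH\lesssim\|F\|_\cW$. The operator $\Pi$ maps $\cH$ boundedly into the space $\PP_k(\SS^d)$ of polynomials of degree at most $k$. There is a bounded linear map $\cE:\cH\to\cW_*$ such that $f=\cE f+\Pi f$ on $\SS^d$.
\end{lemma}

\begin{proof}
By \eqref{eq:expansion}, $\cH$ is, up to equivalence of norms, the closed subspace of $H^{\nu+d/2}(\SS^d)$ spanned by the harmonics with degree in $E$. These include all harmonics of parity $(-1)^{k+1}$, and the remaining ones have degree at most $k$. By the trace theorem \cite{LM}, applied $D-d$ times, restriction maps $\cW$ boundedly onto $H^{R-(D-d)/2}(\SS^d)=H^{\nu+d/2}(\SS^d)$ and has a bounded linear right inverse. Apply this inverse to $f-\Pi f$, and let $\cE f$ be the part of the result with parity $(-1)^{k+1}$.
\end{proof}

\subsection{Auxiliary estimates and tools}

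Let $\cJ_wF$ be the Taylor polynomial of $F$ of degree $m$ at $w$. Fix a smooth function $\psi$, compactly supported in the open unit ball of $\RR^D$ and equal to $1$ on $B(0,\frac12)$. For $x\in\SS^d$ and $0<t\le\frac12$ define
\[
\cC_{x,t}F(y)=\psi\Big(\frac{y-x}t\Big)F(y)+(-1)^{k+1}\psi\Big(\frac{-y-x}t\Big)F(-y).
\]
This function has parity $(-1)^{k+1}$, is supported in $\BB(x,t)$, and equals $F$ on $B(x,t/2)$. If $F\in\cW_*$, it vanishes wherever $F$ does.

\begin{lemma}\label{lem:sob}
\begin{enumerate}
\item[(1)] The space $\cW$ embeds in $C^{m,1/2}(\RR^D)$. In particular, $|F(x)-\cJ_wF(x)|\lesssim|x-w|^\nu\|F\|_\cW$.
\item[(2)] For $F\in H^R_{\rm loc}(\RR^D)$,
\[
\|\cC_{x,t}F\|_\cW\lesssim t^{-\nu}\|F\|_{\cL^\infty(B(x,t))}+\|\nabla^RF\|_{\cL^2(B(x,t))}.
\]
\item[(3)] If each point lies in the supports of at most $\Lambda$ of the functions $F_i$, then $\|\sum_iF_i\|_\cW^2\le\Lambda\sum_i\|F_i\|_\cW^2$.
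\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is the Sobolev embedding, since $R-D/2=m+\frac12$. Part (2) follows by scaling from the inequality $\|F\|_{H^R}\lesssim\|F\|_{\cL^2}+\|\nabla^RF\|_{\cL^2}$ on the unit ball. Both facts are in \cite{AF}. Part (3) is the Cauchy--Schwarz inequality, applied pointwise to each derivative.
\end{proof}

The next lemma is a Hardy inequality at a finite set. Dyadic cubes are half-open, $b_Q$ is the side length of $Q$, and $Q^*$ is the closed concentric cube of side $5b_Q$.

\begin{lemma}\label{lem:hardy}
Let $Z\subset\RR^D$ be finite, and let $\mathcal T$ be the family of dyadic cubes with $b_Q\le1$ that meet $Z$. There is a subspace $V\subset\cW$ of codimension $O(|Z|)$ whose elements vanish on $Z$ and satisfy
\[
\sum_{Q\in\mathcal T}b_Q^{-2\nu}\|F\|_{\cL^\infty(Q^*)}^2\lesssim\|F\|_\cW^2 .
\]
\end{lemma}

\begin{proof}
Let $P_Q$ be the $\cL^2(Q^*)$ projection onto polynomials of degree at most $R$. It is bounded on $\cL^\infty(Q^*)$, uniformly in $Q$. Put $\varepsilon_Q(F)=b_Q^{-\nu}\|F-P_QF\|_{\cL^\infty(Q^*)}$. We first verify a standard square function estimate (compare \cite{Dor}):
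\begin{equation}\label{eq:square}
\sum_{b_Q\le1}\varepsilon_Q(F)^2\lesssim\|F\|_\cW^2 .
\end{equation}
Write $F=\sum_{p\ge0}F_p$ by restricting the Fourier transform to $|\zeta|\le1$ and to the shells $2^{p-1}<|\zeta|\le2^p$. The series converges uniformly, and $f_p=2^{pR}\|F_p\|_{\cL^2}$ satisfies $\sum_pf_p^2\simeq\|F\|_\cW^2$. Consider the cubes with $b_Q=2^{-q}$, whose dilates $Q^*$ have bounded overlap.

If $p\le q$, the Bramble--Hilbert lemma gives $\varepsilon_Q(F_p)\lesssim2^{-q}\|\nabla^{R+1}F_p\|_{\cL^2(Q^*)}$, so $\sum_Q\varepsilon_Q(F_p)^2\lesssim2^{2(p-q)}f_p^2$. If $p>q$, the Sobolev inequality on the dyadic cubes of side $2^{-p}$ gives
\[
\sum_Q\|F_p\|^2_{\cL^\infty(Q^*)}\lesssim2^{pD}\sum_{\ell\le R}2^{-2p\ell}\|\nabla^\ell F_p\|_{\cL^2}^2\lesssim2^{-2p\nu}f_p^2,
\]
so $\sum_Q\varepsilon_Q(F_p)^2\lesssim2^{2\nu(q-p)}f_p^2$. Therefore $\big(\sum_{b_Q=2^{-q}}\varepsilon_Q(F)^2\big)^{1/2}\lesssim\sum_p2^{-|p-q|/2}f_p$, and Young's inequality gives \eqref{eq:square}.

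Now order $Z$, and assign each $Q\in\mathcal T$ to the first point of $Z$ that it contains. The cubes assigned to $z$ form a chain $Q_{q_0}\supset Q_{q_0+1}\supset\cdots$, where $Q_q$ has side $2^{-q}$. Define $V$ by imposing, for every $z\in Z$, the conditions
\[
\cJ_zF=0,\qquad P_{Q_{q_0}}F=0 .
\]
Fix $F\in V$ and $z\in Z$. Write $P_{Q_q}F=\sum_{|\gamma|\le R}c_{q,\gamma}(x-z)^\gamma$ and $\varepsilon_q=\varepsilon_{Q_q}(F)$. Comparing consecutive polynomials on $Q_{q+1}^*\subset Q_q^*$, we find
\[
|c_{q+1,\gamma}-c_{q,\gamma}|\lesssim2^{q(|\gamma|-\nu)}(\varepsilon_q+\varepsilon_{q+1}).
\]
If $|\gamma|\ge m+1$, we sum these differences from $q_0$, where $c_{q_0,\gamma}=0$. If $|\gamma|\le m$, then Lemma~\ref{lem:sob}(1) gives $|c_{q,\gamma}|\lesssim2^{q(|\gamma|-\nu)}\|F\|_\cW\to0$, and we sum from $q$ to infinity. Since $\big||\gamma|-\nu\big|\ge\frac12$, both cases yield $2^{q(\nu-|\gamma|)}|c_{q,\gamma}|\lesssim\sum_{p\ge q_0}2^{-|p-q|/2}\varepsilon_p$. Hence
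\[
2^{q\nu}\|F\|_{\cL^\infty(Q_q^*)}\lesssim\sum_{p\ge q_0}2^{-|p-q|/2}\varepsilon_p .
\]
Apply Young's inequality on each chain, add over the disjoint chains, and use \eqref{eq:square}.
\end{proof}

\section{Main Results}\label{sec:main}

The first theorem gives the order of the extreme eigenvalues with no hypothesis on the parameters. The case $s=0$ is the mass matrix.

\begin{theorem}\label{thm:cond}
Let $0\le s\le k$, and let $\theta_1,\dots,\theta_n\in\SS^d$ be arbitrary.
\begin{enumerate}
\item[(1)] For every $a\in\RR^n$,
\begin{equation}\label{eq:diag}
a^\top K_sa\gtrsim\sum_{i=1}^n\delta_i^2a_i^2 .
\end{equation}
\item[(2)] The extreme eigenvalues and the condition number satisfy
\[
\lambda_1(K_s)\simeq n,\qquad\lambda_n(K_s)\simeq\min_i\delta_i^2,\qquad\kappa(K_s)\simeq\frac n{\min_i\delta_i^2}.
\]
\item[(3)] For every $i$ we have $\delta_i^2\gtrsim\pi_i$. Suppose that the parameters are distinct, that $|\theta_i+\theta_l|\ge1$ for all $i,l$, and that either $s=k$ or the parameters lie on one great circle. Then $\delta_i^2\simeq\pi_i$ for every $i$.
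\end{enumerate}
\end{theorem}

\begin{remark}
Parts (2) and (3) give the explicit bound
\[
\lambda_n(K_s)\gtrsim\min_i\,(\rho_{i,1}\cdots\rho_{i,k-s})^2\rho_{i,k-s+1}.
\]
Replacing every factor by $\uh$ returns the lower bound in \eqref{eq:old1}. When $s<k$, a single close pair contributes only the factor $\uh^2$, however large $k$ is.
\end{remark}

The second theorem concerns the whole spectrum.

\begin{theorem}\label{thm:spec}
There are constants $C_0$ and $C_1$, depending only on $d$ and $k$, such that the following hold for $0\le s\le k$ and $j=1,\dots,n$.
\begin{enumerate}
\item[(1)] If the parameters are $\Gamma$-spread, then
\[
\beta_j\lesssim\lambda_j(K_s)\lesssim\Gamma^{C_1}\beta_j .
\]
In particular, if $\Gamma\lesssim1$, then $\lambda_j(K_s)\simeq\beta_j$ and $\kappa(K_s)\simeq n\,\uh^{-2\nu}$.
\item[(2)] For arbitrary parameters,
\[
\beta_j\lesssim\lambda_j(K_s)\lesssim\beta_{\lceil j/C_0\rceil}\lesssim n\,j^{-1-2\nu/d}.
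\]
\item[(3)] For arbitrary parameters,
\[
e_j\lesssim\lambda_j(K_s)\le(n-j+1)\,e_j .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (2) is an estimate of the Birman--Solomyak and Fefferman--Phong type \cite{BS,Fef,NR}, which we obtain on the way to part (1). It gives $\lambda_n\lesssim n^{-2\nu/d}\lesssim h^{2\nu}$, so the two theorems imply all of \eqref{eq:old1}. Part (3) determines the order of any fixed number of the smallest eigenvalues for every configuration.

The hypothesis of part (1) cannot be dropped. For two parameters at a small distance $\epsilon$ and $s<k$, Theorem~\ref{thm:cond} gives $\lambda_2\simeq\epsilon^2$, whereas $\beta_2\simeq\epsilon^{2\nu}$.
\end{remark}

The two theorems identify exactly when the conclusions \eqref{eq:old2} hold, and how much can be gained by rescaling the neurons.

\begin{corollary}[Optimal conditioning]\label{cor:opt}
Every configuration has $\kappa(K_s)\gtrsim n^{1+2\nu/d}$. For a family of configurations, the following are equivalent:
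\begin{enumerate}
\item[(a)] $\kappa(K_s)\lesssim n^{1+2\nu/d}$;
\item[(b)] $\min_i\delta_i^2\gtrsim n^{-2\nu/d}$;
\item[(c)] $\lambda_j(K_s)\simeq nj^{-1-2\nu/d}$ for all $j$.
\end{enumerate}
They hold whenever $\uh\gtrsim n^{-1/d}$, regardless of $h$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:cond} and Theorem~\ref{thm:spec}(2) give everything except the lower bound in (c), assuming (b). In that case $\beta_{\lceil n/C_0\rceil}\gtrsim\lambda_n\gtrsim n^{-2\nu/d}$. Take a packing of size $\lceil n/C_0\rceil$ with value $\gtrsim n^{-2\nu/d}$. Its balls are disjoint, so at least half of them contain at most $2C_0$ parameters, and these have radius $\gtrsim n^{-1/d}$. Their centers form a set $X$ of $\gtrsim n$ points with mutual distances $\gtrsim n^{-1/d}$.

Let $n^{-1/d}\le t\le\frac14$, and cover $X$ by $O(t^{-d})$ balls of radius $t$ centered in $X$. For a small constant $c$, the balls holding at least $cnt^d$ points of $X$ cover half of $X$. Among them choose a maximal subfamily with centers more than $4t$ apart. The concentric balls of radius $5t$ cover half of $X$ and hold $O(nt^d)$ of its points each. The subfamily therefore has at least $c't^{-d}$ members, where we may assume $c'\le4^{-d}$. It is a packing of value $\gtrsim nt^{d+2\nu}$.

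For $j\le c'n$, take $t=(c'/j)^{1/d}$ and use $\lambda_j\gtrsim\beta_j$. For $j>c'n$, use $\lambda_j\ge\lambda_n$.
\end{proof}

\begin{corollary}[Optimal diagonal scaling]\label{cor:diag}
If $K_s$ is invertible, then the infimum of $\kappa(WK_sW)$ over positive diagonal matrices $W$ is of order $\sum_i\delta_i^{-2}$. This order is attained by $W=\mathrm{diag}(\delta_i^{-1})$.
\end{corollary}

\begin{proof}
Let $W=\mathrm{diag}(w_i)$. By \eqref{eq:weighted} below, $\kappa(WK_sW)\simeq\sum_iw_i^2/\min_l(w_l\delta_l)^2$. The right side is at least $\sum_i\delta_i^{-2}$, with equality for $w_i=1/\delta_i$.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proof}

\subsection{Localizing the Lagrange functions}

We give each $v_i$ the smallest support that is compatible with a bounded norm. If too many of these supports shared a point, a combination of the $v_i$ would have a vanishing Taylor polynomial nearby, and one of the supports could be reduced further. The following lemma selects the point of expansion.

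\begin{lemma}\label{lem:lacunary}
For every $n_0\ge1$ there is an integer $\Lambda=\Lambda(n_0,d)$ with the following property. Let $z\in\RR^D$, and let $Y\subset\SS^d$ consist of $\Lambda$ points at positive $\varrho$-distance from each other. Then there are $w\in Y\cup\{z\}$ and $y_1,\dots,y_{n_0}\in Y$ such that the numbers $u_p=\varrho(y_p,w)$ satisfy
\[
0<u_p\le4\varrho(y_p,z)\quad(p\le n_0),\qquad u_{p+1}\le u_p/2\quad(p<n_0).
\]
\end{lemma}

\begin{proof}
All points of $Y$ but at most one lie in the shells $\{y:2^q\le\varrho(y,z)<2^{q+1}\}$, $q\in\mathbb Z$. If at least $2n_0$ shells meet $Y$, take $w=z$ and choose a point from every second such shell, going inward.

Otherwise one shell contains a subset $Y_1\subset Y$ of at least $(\Lambda-1)/(2n_0)$ points. Its $\varrho$-diameter is at most $4\varrho(y,z)$ for each $y\in Y_1$. By (C) we can choose $Y_1\supset Y_2\supset\dots\supset Y_{n_0}$ with $\diam Y_{p+1}\le\frac14\diam Y_p$ and $|Y_{p+1}|\gtrsim|Y_p|$. If $\Lambda$ is large enough, then $|Y_{n_0}|\ge2$. Take $w\in Y_{n_0}$, and let $y_p$ be a point of $Y_p$ farthest from $w$. Then $\frac12\diam Y_p\le u_p\le\diam Y_p$, which gives both assertions.
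\end{proof}

\begin{lemma}\label{lem:local}
There are $g_1,\dots,g_n\in\cH$ with $g_i(\theta_i)=\delta_i$ and $g_i(\theta_l)=0$ for $l\ne i$, such that
\[
\Big\|\sum_iy_ig_i\Big\|_\cH^2\lesssim\sum_iy_i^2,\qquad y\in\RR^n .
\]
\end{lemma}

\begin{proof}
Let $I=\{i:\delta_i>0\}$, and put $g_i=0$ for $i\notin I$. The parameters indexed by $I$ are distinct, so each has $\varrho$-distance zero from at most one other. Let
\[
n_0=1+\dim\PP_k(\SS^d)+\dim\PP_m(\RR^D),
\]
and let $\Lambda$ be given by Lemma~\ref{lem:lacunary}. A constant $A$ will be fixed below.

Call $t\in(0,\frac12]$ \emph{admissible} for $i\in I$ if there is $G\in\cW_*$ with
\begin{equation}\label{eq:admissible}
\mathrm{supp}\,G\subset\BB(\theta_i,t),\qquad\|G\|_\cW\le A,\qquad G(\theta_i)=\delta_i,\qquad G(\theta_l)=0\quad(l\ne i).
\end{equation}
Let $t_i$ be the infimum of the admissible radii, with $t_i=\infty$ if there are none. Applying Lemma~\ref{lem:sob}(1) at the point $(1+2t)\theta_i$, which is outside the support, gives $\delta_i\lesssim At^\nu$ for every admissible $t$. Hence $t_i>0$. We claim that, for a suitable $A=A(d,k)$,
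\begin{equation}\label{eq:overlap}
\#\{i\in I:\varrho(\theta_i,z)\le2t_i\}<2\Lambda\qquad\text{for all }z\in B(0,2).
\end{equation}

Suppose that \eqref{eq:overlap} fails at $z$. Then $\Lambda$ of the parameters counted there are at positive $\varrho$-distance from each other. Lemma~\ref{lem:lacunary} provides $w\in B(0,2)$ and distinct indices $i_1,\dots,i_{n_0}\in I$ such that the numbers $u_p=\varrho(\theta_{i_p},w)$ satisfy
\begin{equation}\label{eq:up}
0<u_p\le\min\{3,8t_{i_p}\},\qquad u_{p+1}\le u_p/2 .
\end{equation}
By the choice of $n_0$, there is a nonzero vector $c\in\RR^{n_0}$ such that $f=\sum_pc_pv_{i_p}$ satisfies
\[
\Pi f=0,\qquad\cJ_w\cE f=0 .
\]
Normalize it so that $c_q=1=\max_p|c_p|$ for some $q$. The function $F=\cE f\in\cW_*$ agrees with $f$ on $\SS^d$, and $\|F\|_\cW\lesssim n_0\lesssim1$. Lemma~\ref{lem:sob}(1) and the parity of $F$ give
\[
|F(x)|\lesssim\varrho(x,w)^\nu,\qquad x\in\RR^D .
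\]

Put $t=u_q/16\le\frac12$ and $G=\cC_{\theta_{i_q},t}F$. On $B(\theta_{i_q},t)$ we have $\varrho(x,w)\le17t$. Lemma~\ref{lem:sob}(2) therefore gives $\|G\|_\cW\le A_0$, where $A_0$ depends on $d$ and $k$ but not on $A$. We fix $A=A_0$.

It remains to check the values of $G$. First, $G(\theta_{i_q})=f(\theta_{i_q})=\delta_{i_q}$. Next, if $l\notin\{i_1,\dots,i_{n_0}\}$, then $F(\theta_l)=0$ and hence $G(\theta_l)=0$. Finally, for $p\ne q$, \eqref{eq:up} gives
\[
\varrho(\theta_{i_p},\theta_{i_q})\ge|u_p-u_q|\ge u_q/2>t,
\]
so $G(\theta_{i_p})=0$. Thus $t$ is admissible for $i_q$. But $t<t_{i_q}$ by \eqref{eq:up}. This contradiction proves \eqref{eq:overlap}.

By \eqref{eq:overlap}, fewer than $2\Lambda$ indices have $t_i=\infty$, and for these we take $g_i=v_i$. For each other $i\in I$, choose $G_i$ as in \eqref{eq:admissible} with a radius at most $2t_i$, and put $g_i=G_i|_{\SS^d}$. The supports of the $G_i$ lie in $B(0,2)$, so each point belongs to fewer than $2\Lambda$ of them. The required bound follows from the Cauchy--Schwarz inequality for the first group of indices, and from Lemmas~\ref{lem:native} and~\ref{lem:sob}(3) for the second.
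\end{proof}

\subsection{Estimating the condition number by Lagrange functions}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
\textbf{Proof of (1).} Given $a\in\RR^n$, let $f=\sum_ia_i\delta_ig_i$ with $g_i$ from Lemma~\ref{lem:local}. Then
\[
\sum_i\delta_i^2a_i^2=\sum_ia_if(\theta_i)\le\|f\|_\cH\,(a^\top K_sa)^{1/2}\lesssim\Big(\sum_i\delta_i^2a_i^2\Big)^{1/2}(a^\top K_sa)^{1/2},
\]
which is \eqref{eq:diag}.

\textbf{Proof of (2).} We show more generally that, for $W=\mathrm{diag}(w_i)$ with $w_i>0$,
\begin{equation}\label{eq:weighted}
\lambda_1(WK_sW)\simeq\sum_iw_i^2,\qquad\lambda_n(WK_sW)\simeq\min_iw_i^2\delta_i^2 .
\end{equation}
The value $\Psi_0=\Psi(\theta,\theta)>0$ does not depend on $\theta$, so the trace gives the upper bound for $\lambda_1$. By continuity, $\SS^d$ splits into $O(1)$ sets such that $\Psi(\theta,\eta)\ge\Psi_0/2$ whenever $\theta$ and $\eta$ lie in the same set. The indices $S$ belonging to one of these sets satisfy $\sum_{i\in S}w_i^2\gtrsim\sum_iw_i^2$. The vector with entries $w_i$ on $S$ and zero elsewhere has Rayleigh quotient at least $\frac12\Psi_0\sum_{i\in S}w_i^2$.

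The lower bound for $\lambda_n$ follows from \eqref{eq:diag}. For the upper bound, take $a$ with $a_i=1$ and $a^\top K_sa=\delta_i^2$. The Rayleigh quotient of $W^{-1}a$ is at most $w_i^2\delta_i^2$.

\textbf{Proof of (3).} For the lower bound we multiply a cutoff by linear factors, as is done for clustered Vandermonde matrices \cite{KN}. We may assume $\rho_{i,1}>0$. Let $t=\rho_{i,m+1}/2$. The number $m'$ of other parameters in $\BB(\theta_i,t)$ is at most $m$. Changing their signs if necessary, we obtain points $y_1,\dots,y_{m'}$ with $|y_p-\theta_i|=\rho_{i,p}$. The polynomial
\[
P(x)=\prod_{p\le m'}\frac{(x-y_p)\cdot(\theta_i-y_p)}{\rho_{i,p}^2}
\]
has degree less than $R$. Since $2t\ge\rho_{i,p}$ for all $p\le m$, it satisfies $|P|\le\prod_{p\le m}(2t/\rho_{i,p})$ on $B(\theta_i,t)$. The function $\cC_{\theta_i,t}P$ equals $1$ at $\theta_i$ and vanishes at the other parameters. By Lemma~\ref{lem:sob}(2), its norm is
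\[
\lesssim\frac{t^{m-\nu}}{\rho_{i,1}\cdots\rho_{i,m}}\simeq\pi_i^{-1/2}.
\]
Now \eqref{eq:dual} gives $\delta_i^2\gtrsim\pi_i$.

Under the additional hypotheses, $\min\{1,\varrho(\theta_i,\theta_l)\}\simeq|\theta_i-\theta_l|$. By Lemmas~\ref{lem:native} and~\ref{lem:sob}(1), $v_i$ is bounded in $C^{m,1/2}(\SS^d)$. If $m=0$ and $\theta_l$ is nearest to $\theta_i$, then $\delta_i=v_i(\theta_i)-v_i(\theta_l)\lesssim\rho_{i,1}^{1/2}$, as required.

If the parameters lie on a great circle, let $g$ be the restriction of $v_i$ to it, as a function of the angle $u\in[-\pi,\pi]$ from $\theta_i$. Let $u_1,\dots,u_q$ be the angles of the $q=\min\{m+1,n-1\}$ nearest parameters, so that $|u_p|\simeq\rho_{i,p}$. Since $g(u_p)=0$,
\[
\delta_i=|u_1\cdots u_q|\;\big|g[0,u_1,\dots,u_q]\big| .
\]
If $q\le m$, the divided difference is $O(1)$. If $q=m+1$, let $b\ge|u_q|$ be the length of the smallest interval containing the nodes. The divided difference then equals $(g^{(m)}(x)-g^{(m)}(x'))/(m!\,b)$ for some $x,x'$ in this interval, so it is $O(b^{-1/2})$. In both cases $\delta_i^2\lesssim\pi_i$.
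\end{proof}

\subsection{Spectral analysis by packings}

For a threshold $T>0$ define
\[
r_i=\min\{t>0:t^{2\nu}N_i(t)\ge T\}.
\]
These radii are a discrete form of the auxiliary functions used in \cite{Fef,NR}. The minimum exists because $N_i$ is right-continuous.

\begin{lemma}\label{lem:count}
There are a constant $C$ and a positive integer $C_0$ such that the following hold for all $T>0$ and $L\ge1$.
\begin{enumerate}
\item[(1)] If $r_i>1/L$ for all $i$, then no eigenvalue of $K_s$ exceeds $CL^{d+2\nu}T$.
\item[(2)] Let $S$ be a nonempty set of indices, and let $Y=\{i:\min_{l\in S}\varrho(\theta_i,\theta_l)\le Lr_i\}$. Then at most $n-|Y|+C_0|S|$ eigenvalues of $K_s$ exceed $CL^{d+2\nu}T$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (1), $N_i(1/L)<L^{2\nu}T$ for all $i$. By (C), $\lambda_1\lesssim n\lesssim L^{d+2\nu}T$.

For (2), apply Lemma~\ref{lem:hardy} to $Z=\{\pm\theta_l:l\in S\}$. The conditions
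\[
\Pi f=0,\qquad\cE f\in V,\qquad f(\theta_i)=0\quad(i\notin Y)
\]
define a subspace of $\cH$ of codimension at most $n-|Y|+C_0|S|$. Let $f$ belong to it. Then $F=\cE f$ agrees with $f$ on $\SS^d$ and vanishes on $Z$.

Let $i\in Y$ with $\theta_i\notin Z$, and note that $\dist(\theta_i,Z)\le\sqrt2$. Attach $i$ to a cube $Q\in\mathcal T$ that contains a point of $Z$ nearest to $\theta_i$ and satisfies $b_Q<\dist(\theta_i,Z)\le2b_Q$. Then $\theta_i\in Q^*$. Moreover $r_i>b_Q/L$, so $N_i(b_Q/L)<T(L/b_Q)^{2\nu}$. By (C), the number of indices attached to $Q$ is $O(L^{d+2\nu}Tb_Q^{-2\nu})$. Hence
\[
\sum_if(\theta_i)^2\lesssim L^{d+2\nu}T\sum_{Q\in\mathcal T}b_Q^{-2\nu}\|F\|^2_{\cL^\infty(Q^*)}\lesssim L^{d+2\nu}T\|f\|_\cH^2,
\]
and (V2) applies.
\end{proof}

We choose $S$ greedily. Given a nonempty set $U$ of indices and $L\ge1$, go through $U$ in order of nondecreasing $r_i$. Keep $i$ if $\varrho(\theta_i,\theta_l)>4Lr_i$ for every $l$ kept earlier. The resulting set $S=S(U,L)$ satisfies
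\begin{equation}\label{eq:greedy}
\varrho(\theta_l,\theta_{l'})>4L\max\{r_l,r_{l'}\}\quad(l\ne l'\in S),\qquad\min_{l\in S}\varrho(\theta_i,\theta_l)\le4Lr_i\quad(i\in U).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
\textbf{The lower bound in (1) and (2).} Take a packing of size $j$ and value $\beta$. The functions $G_p=\cC_{\theta_{i_p},2t_p}1$ have disjoint supports, equal $\pm1$ on $\BB(\theta_{i_p},t_p)$, and satisfy $\|G_p\|_\cW\lesssim t_p^{-\nu}$. For $f=\sum_pc_pG_p|_{\SS^d}$,
\[
\sum_if(\theta_i)^2\ge\sum_pc_p^2N_{i_p}(t_p)\ge\beta\sum_pc_p^2t_p^{-2\nu}\gtrsim\beta\|f\|_\cH^2 .
\]
By (V1), $\lambda_j\gtrsim\beta_j$.

\textbf{The upper bounds in (2).} Let $j'=\lceil j/C_0\rceil$ and $T>\beta_{j'}$. If $U=\{i:r_i\le\frac14\}$ is empty, then $\lambda_1\lesssim T$ by Lemma~\ref{lem:count}(1). Otherwise let $S=S(U,1)$. By \eqref{eq:greedy}, the indices $l\in S$ with radii $r_l$ form a packing of value at least $T$, so $|S|\le j'-1$. Every $\theta_i$ is within $6r_i$ of a parameter indexed by $S$; for $i\notin U$ this holds because $\varrho\le\sqrt2$ on $\SS^d$. By Lemma~\ref{lem:count}(2), at most $C_0(j'-1)<j$ eigenvalues exceed a constant times $T$. Letting $T\downarrow\beta_{j'}$ gives $\lambda_j\lesssim\beta_{j'}$.

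The balls of a packing of size $j'$ are disjoint, so $\sum_pN_{i_p}(t_p)\le n$ and $\sum_pt_p^d\lesssim1$. Some $p$ therefore satisfies both $N_{i_p}(t_p)\le3n/j'$ and $t_p^d\lesssim1/j'$. This proves the last inequality in (2).

\textbf{The upper bound in (1).} Let $L=\Gamma^{2C_0}$, and suppose that $\lambda_j>C(4L)^{d+2\nu}T$. We construct a packing of size at least $j$ and value $\gtrsim L^{-d}T$. This gives $\lambda_j\lesssim L^{2d+2\nu}\beta_j$, as required.

Put $\tau=T^{1/(2\nu)}$, so that $r_i\le\tau$ for all $i$. Split the indices with $r_i\le1/L$ into
\[
U=\{i:r_i\le1/L,\ N_i(r_i)\ge2\},\qquad U'=\{i:r_i\le1/L,\ N_i(r_i)=1\}.
\]
For $i\in U'$ we have $r_i=\tau$, and all other parameters are farther than $\tau$ from $\theta_i$. By Lemma~\ref{lem:count}(1), $U\cup U'$ is nonempty. If $U$ is empty, then $\tau\le1/L$, so every index lies in $U'$. All $n$ indices, with radii $\tau/4$, then form the desired packing.

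Assume that $U$ is nonempty. Let $S=S(U,L)$ and $Y=\{i:\min_{l\in S}\varrho(\theta_i,\theta_l)\le4Lr_i\}$. The set $Y$ contains $U$ and all $i$ with $r_i>1/L$, so its complement lies in $U'$. Lemma~\ref{lem:count}(2), with $4L$ in place of $L$, gives
\begin{equation}\label{eq:exactcount}
j\le n-|Y|+C_0|S| .
\end{equation}
We produce one ball for each $i\notin Y$ and $C_0$ balls for each $l\in S$.

For $i\notin Y$ take the ball about $\theta_i$ of radius $\tau/4$. For $l\in S$ and $p=0,\dots,C_0-1$, consider the shell
\[
\{i:\ \Gamma^{2p}r_l<\varrho(\theta_i,\theta_l)\le\Gamma^{2p+1}r_l\}.
\]
Since $N_l(r_l)\ge2$ and $Lr_l\le1$, the spread condition shows that it contains at least $N_l(r_l)$ indices. By (C), one of them satisfies $N_i(r_l/4)\gtrsim L^{-d}N_l(r_l)$. We take the ball about this $\theta_i$ of radius $r_l/4$. Every ball chosen has radius $t\le\frac14$ and satisfies $t^{2\nu}N_i(t)\gtrsim L^{-d}T$.

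The centers are separated as a packing requires:
\begin{itemize}
\item two centers from different shells of the same $l$ are more than $2r_l$ apart, because $\Gamma\ge2$;
\item two centers from different $l,l'\in S$ are more than $2L\max\{r_l,r_{l'}\}$ apart, by \eqref{eq:greedy};
\item a center $\theta_i$ with $i\notin Y$ is farther than $4L\tau$ from each $\theta_l$, $l\in S$, so it lies in no shell, and it is farther than $\tau$ from every other parameter.
\end{itemize}
By \eqref{eq:exactcount}, this packing has size at least $j$.

\textbf{Proof of (3).} If $|S|=j$, Cauchy interlacing and Theorem~\ref{thm:cond} give $\lambda_j(K_s)\ge\lambda_{\min}((K_s)_S)\gtrsim\min_{i\in S}\delta_i(S)^2$; the case $j=1$ is immediate.

The upper bound holds for every positive semidefinite matrix $K$, by the maximal volume argument used for rank-revealing factorizations \cite{HP}. Both sides pass to the limit under $K+\epsilon I\downarrow K$, so we may assume that $H=K^{-1}$ exists. Let $p=n-j+1$, and choose $J$ of size $p$ maximizing $\det H_J$. Let
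\[
\omega=\frac{\det H_{J\setminus\{i\}}}{\det H_J}
\]
be the largest diagonal entry of $(H_J)^{-1}$. Interlacing gives $\lambda_j(K)=1/\lambda_p(H)\le\|(H_J)^{-1}\|_2\le p\,\omega$.

Let $S$ be the complement of $J\setminus\{i\}$, so that $|S|=j$. The matrix $(K_S)^{-1}$ is the Schur complement of $H_{J\setminus\{i\}}$ in $H$. For $l\in S$, the maximality of $J$ therefore gives
\[
\delta_l(S)^{-2}=\frac{\det H_{(J\setminus\{i\})\cup\{l\}}}{\det H_{J\setminus\{i\}}}\le\frac1\omega .
\]
Thus $e_j\ge\omega$, and $\lambda_j(K)\le p\,e_j$.
\end{proof}

\section{Mesh Size and Separation Do Not Determine Stability}\label{sec:ex}

We now evaluate the theorems on configurations that are not antipodally quasi-uniform. The first result treats lower-dimensional sets and graded sets.

\begin{corollary}\label{cor:graded}
\begin{enumerate}
\item[(1)] Fix $0<\alpha\le d$. Suppose that $\uh\gtrsim n^{-1/\alpha}$, and that $N_i(t)\simeq1+nt^\alpha$ for all $i$ and $0<t\le1$. Then
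\[
\lambda_j(K_s)\simeq n\,j^{-1-2\nu/\alpha},\qquad j=1,\dots,n .
\]
\item[(2)] Fix $\gamma\ge1$, let $n=n_1^d$, and index the parameters by $z\in\{1,\dots,n_1\}^d$. Suppose that
\[
\varrho(\theta_z,\theta_{z'})\simeq\varphi_z(|z-z'|),\qquad\varphi_z(b)=n_1^{-\gamma}\,b\,(|z|+b)^{\gamma-1}.
\]
Then $\kappa(K_s)\simeq n^{1+2\nu\gamma/d}$ and
\[
\lambda_j(K_s)\simeq n\,j^{-1-2\nu/d}\Big(\frac{n+1-j}n\Big)^{2\nu(\gamma-1)/d},\qquad j=1,\dots,n .
\]
\end{enumerate}
\end{corollary}

Part (1) with $\alpha=d$ contains \eqref{eq:old2}. For smaller $\alpha$ it covers, for example, antipodally quasi-uniform parameters on a great subsphere. Part (2) describes the graded grid $n_1^{-\gamma}|z|^{\gamma-1}z$, placed in a small cap by a bi-Lipschitz chart.

\begin{proof}
\textbf{Proof of (1).} If $N_i(t)\ge2$, then $t\ge\uh$, so $N_i(t)\simeq nt^\alpha$. Hence the parameters are $\Gamma$-spread with $\Gamma\lesssim1$, and it suffices to compute $\beta_j$. A packing of size $j$ has a ball with at most $n/j$ parameters, and its radius is $\lesssim j^{-1/\alpha}$. This gives the upper bound. For $n^{-1/\alpha}\le t\le\frac14$, a maximal set of parameters more than $4t$ apart yields a packing of size $\gtrsim t^{-\alpha}$ and value $\gtrsim nt^{\alpha+2\nu}$. This gives the lower bound for $j\le cn$. For larger $j$ use $\beta_j\ge\beta_n\simeq\uh^{2\nu}$.

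\textbf{Proof of (2).} Suppose that $N_z(t)\ge2$, and let $b\ge1$ be the largest $|z-z'|$ with $\theta_{z'}\in\BB(\theta_z,t)$. Then $N_z(t)\lesssim b^d$ and $t\gtrsim\varphi_z(b)$. Take a large constant $A$, and let $\Gamma$ be a large multiple of $A^\gamma$. If $Ab>n_1$, then $\Gamma t>1$. Otherwise $\BB(\theta_z,\Gamma t)$ contains all $\theta_{z'}$ with $|z-z'|\le Ab$, and there are at least $2N_z(t)$ of these. Thus the parameters are $\Gamma$-spread.

Let $p=n+1-j$ and $\eta_p=n_1^{-\gamma}p^{(\gamma-1)/d}$. Deleting the $p-1$ indices of smallest norm leaves $j$ parameters with mutual distances $\gtrsim\eta_p$, so $\beta_j\gtrsim\eta_p^{2\nu}$. If $p\le n/4$, there are $p$ disjoint pairs of adjacent lattice points of norm $\lesssim p^{1/d}$. A packing of size $j$ uses both points of one pair as centers. At such a center $t\lesssim\varphi_z(1)\lesssim\eta_p$ and $N_z(t)\lesssim1$. Hence $\lambda_j\simeq\beta_j\simeq\eta_p^{2\nu}$, which is the claim.

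If $p>n/4$, the upper bound is Theorem~\ref{thm:spec}(2). For the lower bound, delete the $\lfloor n/4\rfloor$ indices of smallest norm. The remaining parameters have separation $\gtrsim n^{-1/d}$, so Corollary~\ref{cor:opt} and interlacing apply.
\end{proof}

In general the orders of the pairwise distances do not determine $\lambda_n$, as was observed for Vandermonde matrices in \cite{KN}. Let $d\ge2$ and $k-s=1$, and take three parameters at small mutual distances $\simeq\epsilon$. If they lie on a great circle, Theorem~\ref{thm:cond} gives $\lambda_3\simeq\epsilon^3$. If they form an equilateral triangle, cutting off the affine Lagrange functions at radius $\frac12$ gives $\delta_i\gtrsim\epsilon$, and so $\lambda_3\gtrsim\epsilon^2$.

Nor is $\lambda_n$ comparable to the smallest eigenvalue found among subnetworks of bounded size. In the next example $\uh=0$, so \eqref{eq:old1} gives no upper bound on the condition number.

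\begin{corollary}\label{cor:antipode}
Let $n\ge3$, let $\theta_1,\dots,\theta_{n-1}$ be antipodally quasi-uniform, and let $\theta_n=-\theta_1$. Then
\[
\lambda_n(K_s)\simeq n^{-1-2\nu/d},\qquad\kappa(K_s)\simeq n^{2+2\nu/d},
\]
whereas $\lambda_{\min}((K_s)_S)\gtrsim|S|^{-1}n^{-2\nu/d}$ for every nonempty set $S$ of indices.
\end{corollary}

\begin{proof}
Let $t\simeq n^{-1/d}$ be one third of the antipodal separation of the first $n-1$ parameters. The functions $G_l=\cC_{\theta_l,t}1$, $l<n$, have disjoint supports and norms $\lesssim t^{-\nu}$. Hence $\delta_l(S)\gtrsim t^\nu$ for $l\in S\setminus\{1,n\}$.

Let $P\in\cH$ be the zonal harmonic of degree $k$ about $\theta_1$ with $P(\theta_1)=\frac12$. Consider
\[
f_\pm=P\pm\tfrac12G_1-\sum_{l\in S\setminus\{1,n\}}P(\theta_l)G_l .
\]
Both functions vanish at $\theta_l$ for $l\in S\setminus\{1,n\}$, and $\|f_\pm\|_\cH^2\lesssim|S|t^{-2\nu}$. At $(\theta_1,\theta_n)$ they take the values $(1,0)$ and $(0,(-1)^k)$, respectively. Thus $\delta_l(S)^2\gtrsim t^{2\nu}/|S|$ for all $l\in S$. Theorem~\ref{thm:cond} gives the lower bound for every $S$, including $|S|=n$.

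For the upper bound we use the sampling inequality of \cite{ALT}, applied in charts. It states that if $r>d/2$ and $f\in H^r(\SS^d)$ vanishes on a set of sufficiently small mesh size $h'$, then $\|f\|_{\cL^2}\lesssim(h')^r\|f\|_{H^r}$. The function $v_1$ vanishes on $\{\theta_2,\dots,\theta_n\}$, which has mesh size $\lesssim n^{-1/d}$. Since $\Pi v_1$ lies in a fixed finite-dimensional space, for large $n$ we obtain
\[
\delta_1=2\,\Pi v_1(\theta_1)\lesssim\|\Pi v_1\|_{\cL^2}\le\|v_1\|_{\cL^2}\lesssim n^{-(\nu+d/2)/d}.
\]
Hence $\lambda_n\le\delta_1^2\lesssim n^{-1-2\nu/d}$. For bounded $n$ this estimate is trivial.
\end{proof}

\section{Conclusion and Outlook}\label{sec:concl}

For every set of inner parameters, the mass and stiffness matrices of a shallow ReLU$^k$ network on $\SS^d$ satisfy
\[
\kappa(K_s)\simeq\frac n{\min_i\delta_i^2}.
\]
The worst near-dependence among the neurons is therefore detected, up to a constant, by testing one neuron against the others. Under reverse doubling, every eigenvalue is determined up to a constant by a packing number, and the quasi-uniform law \eqref{eq:old2} is a special case.

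Several questions remain. For configurations with isolated clusters, parts (2) and (3) of Theorem~\ref{thm:spec} bound the intermediate eigenvalues but do not always determine their order. We have not tracked how the constants depend on $d$ and $k$. Finally, the proofs use the identification of the native space in Lemma~\ref{lem:native}, and we do not know whether Theorem~\ref{thm:cond} holds for the Gram matrices on bounded domains studied in \cite{YLMX}.

\begin{thebibliography}{99}
\small
\bibitem{AF} R.~A. Adams and J.~J.~F. Fournier. \emph{Sobolev Spaces}. Second edition, Academic Press, 2003.
\bibitem{ALT} R.~Arcang\'eli, M.~C. L\'opez de Silanes, and J.~J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. \emph{Numer. Math.}, 107:181--211, 2007.
\bibitem{Bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.}, 18(19):1--53, 2017.
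\bibitem{BU} S.~Barthelm\'e and K.~Usevich. Spectral properties of kernel matrices in the flat limit. arXiv:1910.14067.
\bibitem{BS} M.~Sh. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.}, 73:331--355, 1967.
\bibitem{Car} L.~Carleson. An interpolation problem for bounded analytic functions. \emph{Amer. J. Math.}, 80:921--930, 1958.
\bibitem{Cha} N.~Chalmoukis. Onto interpolation for the Dirichlet space and for $H_1(\mathbb D)$. \emph{Adv. Math.}, 381, 2021.
\bibitem{DB} N.~Diab and D.~Batenkov. Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem. arXiv:2610.24670.
\bibitem{Dor} J.~R. Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.}, 95:21--31, 1985.
\bibitem{Fef} C.~Fefferman. The uncertainty principle. \emph{Bull. Amer. Math. Soc.}, 9:129--206, 1983.
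\bibitem{HP} Y.~P. Hong and C.-T. Pan. Rank-revealing QR factorizations and the singular value decomposition. \emph{Math. Comp.}, 58:213--232, 1992.
\bibitem{KN} S.~Kunis and D.~Nagel. On the smallest singular value of multivariate Vandermonde matrices with clustered nodes. arXiv:1907.07119.
\bibitem{LM} J.-L. Lions and E.~Magenes. \emph{Non-Homogeneous Boundary Value Problems and Applications, Vol.~I}. Springer, 1972.
\bibitem{LMX0} X.~Liu, T.~Mao, and J.~Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. Preprint, 2025.
\bibitem{LMX} X.~Liu, T.~Mao, and J.~Xu. Condition numbers and eigenvalue spectra of shallow networks on spheres. arXiv:2511.02625.
\bibitem{LMX2} X.~Liu, T.~Mao, and J.~Xu. Optimal neural network approximation via empirical least squares with deterministic samples. arXiv:2608.06687.
\bibitem{LMSX} Y.~Liu, T.~Mao, J.~W. Siegel, and J.~Xu. Parameter bounds and inverse approximation for linearized ReLU$^k$ networks on the sphere. arXiv:2611.00656.
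\bibitem{YLMX} Y.~Liu, T.~Mao, and J.~Xu. Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952.
\bibitem{NR} M.~Nursultanov and G.~Rozenblum. Negative eigenvalue estimates for polyharmonic Schr\"odinger operators with measure-potentials: the subcritical case. arXiv:2607.20098.
\bibitem{Sch} R.~Schaback. Error estimates and condition numbers for radial basis function interpolation. \emph{Adv. Comput. Math.}, 3:251--264, 1995.
\bibitem{ShSh} H.~S. Shapiro and A.~L. Shields. On some interpolation problems for analytic functions. \emph{Amer. J. Math.}, 83:513--532, 1961.
\bibitem{WI} T.~Wenzel and A.~Iske. Spectral alignment of kernel matrices and applications. arXiv:2409.04263.
\end{thebibliography}

\end{document}
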